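# Transitive Logics of False Belief: A General Completeness Theorem and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan recently axiomatized the logic of false belief over the class of all transitive frames, by a system ${\bf K4^W}$. We treat every class of transitive frames that is defined by finitely many formulas of the false belief language. We give one inference rule, with a fresh-variable side condition, such that ${\bf K4^W}$, the defining formulas and this rule always form a sound and complete system for the class. All these systems have the finite model property and are decidable, uniformly in the axioms. The normal extension of ${\bf K4}$ by the same formulas also has the finite model property. Without the rule the picture is reversed. One such class has no finite axiomatization, some finitely axiomatized extension of ${\bf K4^W}$ is undecidable, and no algorithm decides whether a given finite extension of ${\bf K4^W}$ is complete. The results carry over to radical ignorance.

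## 1 Introduction

This paper asks what happens to completeness and decidability when axioms are added to the transitive logic of false belief.

The logical study of false belief began with Steinsvold [12]. His operator $W\phi$ says that $\phi$ is believed but false. He left the transitive logic open, and Gilbert and Venturi [9] returned to the question. Fan [5] settled it. His tool is an *almost definability schema*: at a state where the agent is wrong about something, the belief operator $\Box$ can be expressed with $W$. The schema suggests both an axiom and a canonical relation. It also handles the serial transitive logic and the Euclidean logics, with a separate argument for each frame condition.

More general methods have appeared since. Ding and Yang [4] give uniform canonical neighborhood models for a large family of bundled operators, and combine them with representation results for particular frame classes. Yago [14] gives strategies for importing completeness from normal modal logics. To our knowledge, there is no completeness or decidability theorem covering arbitrary additional axioms of false belief.

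In the language of $\Box$, no such theorem is possible. There are incomplete and undecidable finitely axiomatized extensions of ${\bf K4}$, and completeness is itself undecidable, even above ${\bf GL}$ [2, 3, 13]. The general positive results concern special kinds of axioms, such as the subframe axioms of Fine [7] and the cofinal subframe axioms and modal reduction principles of Zakharyaschev [15, 16].

We show that false belief behaves differently. Let $\phi$ be any formula of the false belief language. Since $\phi$ may be a conjunction, this covers any finite set of axioms.

1. The system ${\bf K4^W}+\phi$, extended with one fixed rule SP, is sound and complete for the transitive frames validating $\phi$, and for the finite ones. Derivability is decidable uniformly in $\phi$ (Thm. 13).
2. The normal modal logic ${\bf K4}\oplus\phi$ has the finite model property. So does $L\oplus\phi$ for every cofinal subframe logic $L\supseteq{\bf K4}$ (Thm. 18).
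3. For some $\phi$, the rule cannot be replaced by finitely many axioms (Thm. 19).
4. For some $\phi$, the system ${\bf K4^W}+\phi$ without SP is undecidable. Completeness, the finite model property and decidability of ${\bf K4^W}+\phi$ are undecidable properties of $\phi$ (Thms. 24 and 25).

Items 2 and 4 measure the gap between almost definability and definability. An undecidable calculus of false belief becomes complete and decidable as soon as $\Box$ is added. In particular, item 4 does not come from translating the known undecidable extensions of ${\bf K4}$.

Several of our tools are borrowed. The selection of maximal points is due to Fine [7] and Zakharyaschev [15]. Rules with a fresh variable go back to Gabbay [8]. The simulation of counter machines in general frames follows the tradition described in [3]. The main new ingredients are an absorption lemma for $W$, the rule SP, and a way of simulating machines with formulas that cannot mention $\Box$ unconditionally.

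After the preliminaries (Sec. 2.1), we prove the general completeness theorem (Sec. 2.2) and its counterpart for $\Box$ (Sec. 2.3). We then turn to non-finite axiomatizability (Sec. 2.4) and undecidability (Sec. 2.5). Sec. 3 deals with radical ignorance.

## 2 False belief

### 2.1 Syntax and Semantics

Fix a countably infinite set of propositional variables.

**Definition 1.** The language $\mathcal L(W)$ is given by
$$\phi::=p\mid\neg\phi\mid(\phi\land\phi)\mid W\phi .$$
The language $\mathcal L(\Box)$ has $\Box$ in place of $W$. Both are interpreted on Kripke models $\langle S,R,V\rangle$. The clause for $\Box$ is the usual one, and $W\phi$ is true at $x$ iff $\phi$ is false at $x$ and true throughout $R(x)=\{y\mid xRy\}$.

We regard $\mathcal L(W)$ as a fragment of $\mathcal L(\Box)$, with $W\phi=\Box\phi\land\neg\phi$. We say that $x$ *sees* $y$ if $xRy$, and that $x$ sees a set if it sees a member of it. We use the abbreviations
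$$\max\phi=W\neg\phi,\qquad C\phi=\phi\vee W\phi,\qquad d_k=C^k\bot,\qquad \ell_k=Wd_k .$$
Thus $\max\phi$ is equivalent to $\phi\land\neg\Diamond\phi$, and $d_k$ to $\Box^k\bot$. The formula $\ell_k$ is true at $x$ iff the longest path from $x$ has exactly $k$ steps. In particular, $\ell_0$ defines the dead ends.

**Proposition 2** (Almost Definability Schema [5, Prop. 4]). $\vDash W\chi\to(\Box\alpha\leftrightarrow W(\alpha\land\chi))$.

This justifies a convention. Let $\beta$ be a Boolean combination of $\mathcal L(W)$-formulas and of formulas $\Box\alpha$ and $\Diamond\alpha$ with $\alpha\in\mathcal L(W)$. We read $W\chi\land\beta$ and $W\chi\to\beta$ as formulas of $\mathcal L(W)$, by replacing $\Box\alpha$ with $W(\alpha\land\chi)$ and $\Diamond\alpha$ with $\neg W(\neg\alpha\land\chi)$. The convention is applied from the inside outwards, and it preserves truth conditions.

**Definition 3.** The system ${\bf K4^W}$ of [5] has the following axioms and rules.

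$$\begin{array}{ll}
\text{A0}&\text{propositional tautologies}\\
\text{A1}&W\phi\to\neg\phi\\
\text{A2}&W\phi\land W\psi\to W(\phi\land\psi)\\
\text{A4}&W\psi\land W(\phi\land\psi)\to W((W\chi\to W(\phi\land\chi))\land\psi)\\
\text{MP}&\text{from }\phi\text{ and }\phi\to\psi\text{ infer }\psi\\
\text{R1}&\text{from }\phi\to\psi\text{ infer }W\phi\land\neg\psi\to W\psi
\end{array}$$

A *logic* is a subset of $\mathcal L(W)$ containing these axioms and closed under MP, R1 and substitution. The least logic containing $\phi$ is ${\bf K4^W}+\phi$. A logic is *complete* if it is the set of formulas valid on some class of transitive frames.

Allowing non-transitive frames would not change the last notion. In a frame validating A4, if $x,y$ are irreflexive and $xRy$, then $R(y)\subseteq R(x)$. To see this, interpret $\phi$ and $\psi$ as $R(x)$, and $\chi$ as $R(y)$. Now delete all arrows leaving reflexive points, except the loops. The frame becomes transitive, and no $\mathcal L(W)$-formula changes its truth value.

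**Fact 4** ([5, Def. 14, Lemma 15, Thm. 20]). ${\bf K4^W}$ is sound and complete for transitive frames. Every consistent logic $\Lambda$ has a transitive canonical model, whose points are the maximal $\Lambda$-consistent sets, such that:

- $\phi$ is true at $s$ iff $\phi\in s$;
- if $s$ contains no formula $W\chi$, then $R(s)=\{s\}$;
- if $W\chi\in s$, then $sRt$ iff $\alpha\in t$ whenever $W(\alpha\land\chi)\in s$.

In [5] this model is built for ${\bf K4^W}$. The maximal $\Lambda$-consistent sets form a generated submodel of it, because A1 and R1 give $W\chi\to W(\lambda\land\chi)\in\Lambda$ for all $\lambda\in\Lambda$.

We use $\Diamond$, $W$, $\max$ and $C$ also for the corresponding operations on sets of points.

**Definition 5.** A *$W$-frame* is a triple $\langle S,R,\mathcal A\rangle$, where $R$ is transitive and $\mathcal A$ is a field of subsets of $S$ closed under $W$. Members of $\mathcal A$ are *admissible*. Validity refers to valuations in $\mathcal A$. A set $a$ is an *antichain* if $\max a=a$, and is *self-seeing* if $\max a=\emptyset$.

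The formulas valid on a $W$-frame form a logic. The field $\mathcal A$ need not be closed under $\Diamond$. However, if $a,b$ are admissible and $a$ is an antichain, then $a\cap\Diamond b=a\setminus\max(a\cup b)$ is admissible. We also use the inclusions $\max(a\cup b)\subseteq\max a\cup\max b$, and $a\cap\max t\subseteq\max a$ for $a\subseteq t$.

Call a point of a model *$\phi$-quiet* if every subformula of $\phi$ of the form $W\chi$ is false there.

**Fact 6.** Reflexive points are $\phi$-quiet. If $\phi$ has $m$ subformulas of the form $W\chi$, then every path $x_0R\cdots Rx_m$ in a transitive model contains a $\phi$-quiet point.

Indeed, if $W\chi$ is true at $x_i$, then $\chi$ is true, and $W\chi$ false, at all later points of the path.

The next lemma underlies both positive theorems. It says that a quiet point can absorb points whose successors look nothing like its own.

**Lemma 7** (Absorption). Let $\langle S,R,\mathcal A\rangle$ be a $W$-frame validating $\phi$, and let $\langle G,R_G,U\rangle$ be a finite model. Let $F:S\to G$ be a surjection with admissible fibres. Suppose that each $x\in S$ satisfies one of the following:

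(i) $F[R(x)]=R_G(F(x))$;

(ii) $F(x)$ is $\phi$-quiet and $F(x)\in F[R(x)]$.

Then $\phi$ is true at every point of $\langle G,R_G,U\rangle$.

*Proof.* Put $V(p)=F^{-1}[U(p)]$, which is admissible. We show by induction that each subformula of $\phi$ has the same truth value at $x$ and at $F(x)$. Consider $W\chi$. If $x$ satisfies (i), the induction hypothesis applies directly. If $x$ satisfies (ii), then $x$ has a successor $x'$ with $F(x')=F(x)$. By the induction hypothesis, $\chi$ has the same truth value at $x$ and $x'$, so $W\chi$ is false at $x$. It is false at $F(x)$ by quietness. The conclusion follows since $F$ is onto. ∎

### 2.2 Axiomatizations

#### 2.2.1 The Splitting Rule

In a transitive frame, every division of the maximal points of a set extends to a division of the whole set. The natural way to name the parts uses $\Diamond$, which is not available. Our rule supplies a name.

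**Definition 8.** For formulas $\tau,\alpha,\chi$ and a variable $q$, let $\theta=\theta(q;\tau,\alpha,\chi)$ be the conjunction of
$$q\to\tau,\qquad \max q\leftrightarrow(\max\tau\land\alpha),\qquad \max(\tau\land\neg q)\leftrightarrow(\max\tau\land\neg\alpha),$$
$$\max\chi\to(\Diamond q\to\Diamond\max q).$$
The *splitting rule* is
$$\text{SP}\qquad\frac{W\xi\land\theta\land W(\theta\land\xi)\to\psi}{W\xi\to\psi}\qquad(q\text{ not in }\xi,\psi,\tau,\alpha,\chi).$$
The least logic containing $\phi$ and closed under SP is ${\bf K4^W}+\phi+\text{SP}$.

Correspondingly, a $W$-frame *splits* if for all admissible $t,a,c$ there is an admissible $b\subseteq t$ with
$$\max b=\max t\cap a,\qquad \max(t\setminus b)=\max t\setminus a,\qquad \max c\cap\Diamond b\subseteq\Diamond\max b. \tag{1}$$

**Proposition 9.** SP preserves validity on every transitive frame.

*Proof.* Given sets $t,a,c$, put $a'=\max t\cap a$ and $b=t\cap(a'\cup\Diamond a')$. Points of $a'$ see no point of $t$, and the other points of $b$ see $a'$. So $\max b=a'$, and $\Diamond b\subseteq\Diamond\max b$ by transitivity.

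A point of $t\setminus b$ does not see $b$. Hence it belongs to $\max(t\setminus b)$ iff it belongs to $\max t$. As $\max t\cap b=a'$, we obtain (1).

Thus any valuation can be changed at $q$ so that $\theta$ becomes true everywhere. A countermodel to the conclusion of SP then becomes a countermodel to its premise. ∎

#### 2.2.2 Finite Frames

We now extract finite frames from $W$-frames that split. A block of a partition is *exact* if all its points see the same blocks.

**Lemma 10.** Let $\mathcal P$ be a finite partition of a $W$-frame into admissible sets. Let $X$ be a union of blocks, each of which is an antichain. Then the blocks in $X$ can be divided into finitely many admissible sets, so that all resulting blocks in $X$ are exact. If $E\subseteq X$ is an $R$-closed union of blocks that are already exact, then no block in $E$ is divided.

*Proof.* Put $X_0=\max X$ and $X_{j+1}=\max(X\setminus(X_0\cup\dots\cup X_j))$. A path inside $X$ meets each block at most once. So $X$ is the union of finitely many of these admissible layers.

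First intersect the blocks in $X$ with the layers. Then, for $j=0,1,\dots$, divide the blocks in $X_j$ according to which current blocks their points see. The pieces are admissible because the blocks are antichains. Points of $X_j$ see only blocks outside $X$ or in earlier layers, and those blocks are not divided afterwards. This gives exactness.

By induction on $j$, each block in $E$ is contained in or disjoint from $X_j$. By a second induction on $j$, no such block is divided. ∎

**Lemma 11.** In a $W$-frame that splits, let $X=\max c_1\cup\dots\cup\max c_k$, where $k\ge1$ and the $c_j$ are admissible. Let $t$ be admissible, and let $a_1,\dots,a_l$ be a partition of $\max t$ into admissible sets, with $l=0$ if $\max t=\emptyset$. Then $t$ is a disjoint union of admissible sets $b_0,\dots,b_l$ such that $b_0$ is self-seeing and, for $i\geq1$,
$$\max b_i=a_i,\qquad X\cap\Diamond b_i\subseteq\Diamond a_i .$$

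*Proof.* By induction on $l$. If $l=0$, put $b_0=t$.

Otherwise, obtain $b^1$ by applying (1) to $t,a_1,c_1$. For $1\le j<k$, obtain $b^{j+1}$ by applying (1) to $b^j,S,c_{j+1}$. Then $\max b^j=a_1$ for all $j$, and each $b^j\setminus b^{j+1}$ is self-seeing.

Put $b_1=b^k$. Since $b_1\subseteq b^j$ for every $j$, we have $X\cap\Diamond b_1\subseteq\Diamond a_1$. The set $t\setminus b_1$ is the union of $t\setminus b^1$ with self-seeing subsets of $t$. Hence $\max(t\setminus b_1)=\max t\setminus a_1$. Apply the induction hypothesis to $t\setminus b_1$. ∎

**Proposition 12.** If a $W$-frame that splits validates $\phi$ and refutes $\psi$, then some finite transitive frame validates $\phi$ and refutes $\psi$.

*Proof.* Fix an admissible valuation refuting $\psi$. Let $m$ be the number of subformulas of $\phi$ of the form $W\chi$. Let $E$ be the truth set of $d_{m+1}$. It is $R$-closed, and it is the union of the antichains defined by $\ell_0,\dots,\ell_m$.

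Partition $S$ according to the truth values of $\ell_0,\dots,\ell_m$ and of the subformulas of $\psi$. Use Lemma 10 to make the blocks in $E$ exact. Call the resulting partition $\mathcal T$, and put
$$X=\bigcup_{t\in\mathcal T}\max t .$$
Then $E\subseteq X$, and paths inside $X$ have at most $|\mathcal T|$ points.

*Step 1: anchors.* For each $t\in\mathcal T$ outside $E$, Lemma 11 gives a disjoint decomposition $t=k^0_t\cup b_t$, where $k^0_t$ is self-seeing and
$$\max b_t=\max t,\qquad X\cap\Diamond b_t\subseteq\Diamond\max t. \tag{2}$$
An *anchor* is either a nonempty set $k^0_t$, or a block of $\mathcal T$ on which $\ell_m$ is true.

We claim that every $x\in X\setminus E$ sees an anchor. Choose $x'\in X\setminus E$, equal to $x$ or seen by $x$, that sees no point of $X\setminus E$. Suppose that $x'$ sees a block $t$ outside $E$. It does not see $\max t$, so by (2) it does not see $b_t$. Hence it sees $k^0_t$. If $x'$ sees no such block, then $R(x')\subseteq E$. Since $x'\notin E$, it then sees a point satisfying $\ell_m$. The claim follows by transitivity.

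*Step 2: attaching the remaining points to anchors.* Order the anchors. For $t$ outside $E$, partition $\max t$ into nonempty admissible sets $a_{t,e}$, according to the first anchor $e$ that a point sees.

By Lemma 11, $b_t$ is the disjoint union of a self-seeing set $k^1_t$ and sets $b_{t,e}$ with
$$\max b_{t,e}=a_{t,e},\qquad X\cap\Diamond b_{t,e}\subseteq\Diamond a_{t,e}.$$
Put
$$k_t=k^0_t\cup k^1_t,\qquad J_e=\bigcup_t\,(b_{t,e}\setminus a_{t,e}).$$
Each $k_t$ is self-seeing. Moreover:

(a) Every point of $J_e$ sees $J_e\cup e$. Indeed, a point of $b_{t,e}\setminus a_{t,e}$ sees $b_{t,e}$, and all points of $a_{t,e}$ see $e$.

(b) A point of $X$ that sees $J_e$ sees $e$. Indeed, it sees some $b_{t,e}$, and hence $a_{t,e}$.

(c) A point of $X$ that sees a block $t$ outside $E$ sees $\max t\cup k_t$, by (2).

*Step 3: the finite frame.* The nonempty sets among the $\max t$, the $k_t$ and the $J_e$ form a partition of $S$. Use Lemma 10 to make its blocks in $X$ exact. The blocks in $E$ are not divided.

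Let $G$ consist of the resulting blocks in $X$ and the nonempty sets $k_t$. For $u\subseteq X$, put $uR_Gv$ iff $u\subseteq\Diamond v$. Let each $k_t$ see itself only. This relation is transitive.

*Step 4: $G$ refutes $\psi$.* Each $u\in G$ is contained in one block of $\mathcal T$, and each block of $\mathcal T$ contains a member of $G$. Make a variable of $\psi$ true at $u$ iff it is true on the set $u$. By induction, the same then holds for every subformula of $\psi$.

For the step $W\chi$, first let $x\in u\subseteq X$. By (c) and exactness, the blocks of $\mathcal T$ seen by $x$ are precisely those containing an $R_G$-successor of $u$. So the induction hypothesis applies. Next let $u=k_t$. Each point of $u$ sees a point of its own block $t$, so $W\chi$ is false on $u$. It is also false at the reflexive point $u$ of $G$.

*Step 5: $G$ validates $\phi$.* Let $U$ be any valuation on $G$. For each anchor $e$, we choose a $\phi$-quiet point $g(e)\in G$ such that

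(d) every point of $e$ belongs to $g(e)$ or sees $g(e)$.

If $e=k^0_t$, take $g(e)=k_t$, which is reflexive. Otherwise $e$ is a member of $G$, and by exactness it begins an $R_G$-path of $m+1$ points. Take a quiet point on that path, using Fact 6.

Define $F:S\to G$ by $F(x)=g(e)$ for $x\in J_e$, and by $F(x)=u$ for $x\in u\in G$. It is onto and has admissible fibres. We check the conditions of Lemma 7.

- Let $x\in X$. If $x$ sees $J_e$, then it sees $g(e)$, by (b) and (d). Together with exactness, this gives (i).
- Let $x\in k_t$. Then (ii) holds because $k_t$ is self-seeing and is reflexive in $G$.
- Let $x\in J_e$. By (a) and (d), $x$ sees $J_e\cup g(e)$, on which $F$ has the quiet value $g(e)$. So (ii) holds.

Hence $\phi$ is true throughout $\langle G,R_G,U\rangle$. ∎

#### 2.2.3 Completeness

**Theorem 13.** For all $\phi,\psi\in\mathcal L(W)$, the following are equivalent.

1. $\psi\in{\bf K4^W}+\phi+\mathrm{SP}$.
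2. $\psi$ is valid on every transitive frame that validates $\phi$.
3. $\psi$ is valid on every finite transitive frame that validates $\phi$.

There is an algorithm which, given $\phi$ and $\psi$, decides whether these conditions hold.

*Proof.* Item 1 implies item 2 by Fact 4 and Prop. 9, and item 2 implies item 3. Let $\Lambda={\bf K4^W}+\phi+\mathrm{SP}$, and suppose that $\psi\notin\Lambda$. There are two cases.

*Case 1: $W\xi\to\psi\in\Lambda$ for all $\xi$.* Take a maximal $\Lambda$-consistent set $s$ containing $\neg\psi$. It contains no formula $W\xi$, so $R(s)=\{s\}$. The one-point frame on $s$ refutes $\psi$. It validates $\phi$, since every valuation on it is obtained by substituting $\top$ and $\bot$ for variables.

*Case 2: $W\xi\land\neg\psi$ is $\Lambda$-consistent for some $\xi$.* Enumerate all triples of formulas as $(\tau_i,\alpha_i,\chi_i)$. Put $\gamma_0=\neg\psi$ and
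$$\gamma_{i+1}=\gamma_i\land\theta_i\land W(\theta_i\land\xi),\qquad\theta_i=\theta(q_i;\tau_i,\alpha_i,\chi_i),$$
where $q_i$ does not occur in $\xi,\gamma_i,\tau_i,\alpha_i,\chi_i$. By SP, if $W\xi\land\gamma_i$ is consistent, so is $W\xi\land\gamma_{i+1}$. Hence some maximal consistent set $s$ contains $W\xi$ and all the $\gamma_i$.

Restrict the canonical model to $\{s\}\cup R(s)$, and let the admissible sets be the truth sets of formulas. This $W$-frame refutes $\psi$. It validates $\phi$, as $\Lambda$ is closed under substitution. It splits, as each $\theta_i$ is true at $s$ and throughout $R(s)$. By Prop. 12, item 3 fails.

Finally, item 1 and the negation of item 3 are both recursively enumerable conditions on $(\phi,\psi)$. This gives decidability. ∎

**Corollary 14.** The logic ${\bf K4^W}+\phi$ is complete iff it is closed under SP. In that case it has the finite model property and is decidable.

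**Example 15.** Let $\phi$ be $Wq\land\Diamond p\to\Diamond\max p$. Then ${\bf K4^W}+\phi+\mathrm{SP}$ is the $\mathcal L(W)$-fragment of the provability logic ${\bf GL}$, in which $W$ means "provable but false".

Indeed, ${\bf GL}$ is the logic of finite strict partial orders [3], and these validate $\phi$. Conversely, in a transitive frame validating $\phi$, no irreflexive point sees a reflexive one. So a non-theorem $\psi$ fails either in a finite strict partial order or at a single reflexive point. In the latter case, it also fails at a $\psi$-quiet point of a long strict chain carrying the same constant valuation.

**Remark 16.** The finite model property can fail with infinitely many axioms. Consider the formulas $\beta\to\Diamond\ell_n$ for $n\in\mathbb N$, where
$$\beta=Wq\land\Diamond(\ell_0\land p)\land\Diamond(\ell_0\land\neg p).$$
Every finite frame validating them validates $\neg\beta$. Now take $\langle\mathbb N,>\rangle$, a second dead end, and an irreflexive root seeing all these points. This frame validates the same formulas and refutes $\neg\beta$.

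### 2.3 Adding the Belief Operator

Absorption also gives a theorem about ordinary modal logic. Here a *general frame* is a $W$-frame whose admissible sets are closed under $\Diamond$. A set $Y$ is *cofinal* if every point belongs to $Y$ or sees $Y$.

A normal logic $L\supseteq{\bf K4}$ is a *cofinal subframe logic* if its validity on general frames is preserved by restriction to admissible cofinal sets. Examples are ${\bf K4}$, ${\bf KD4}$, ${\bf GL}$ and ${\bf K4.3}$; see [3, 15].

The next lemma is a form of the selection method of [7, 15]. We include a proof for completeness.

**Lemma 17.** Let $\mathcal T$ be a finite partition of a general frame into admissible sets. There are an admissible set $Y$ and a finite partition $G$ of $Y$ into admissible sets, each contained in a block of $\mathcal T$, such that:

1. points in the same member of $G$ see the same members of $G$;
2. every point outside $Y$ sees a point of $Y$ in its own block of $\mathcal T$.

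*Proof.* We build $\emptyset=Y_0\subseteq Y_1\subseteq\cdots$, with partitions $G_i$ satisfying item 1. Let $Z_i$ be the set of points outside $Y_i$ that see no point of $Y_i$ in their own block. We maintain that no point of $Y_i$ sees $Z_i$.

The *colour* of $x\in Z_i$ consists of its block and the set of members of $G_i$ that it sees. Let $c(x)$ be the set of colours of points of $Z_i\cap R(x)$. Select $x\in Z_i$ if either

- $c(x)=\emptyset$, or
- the colour of $x$ belongs to $c(x)$, and $c(y)=c(x)$ for all $y\in Z_i\cap R(x)$.

Add the selected points to $Y_i$, and group them by colour and value of $c$. These groups are admissible.

If $x$ is selected, then so is every point of $Z_i\cap R(x)$. The new groups seen by $x$ are precisely those with value $c(x)$ and with colour in $c(x)$. Thus both invariants are preserved.

Every $x\in Z_i$ is selected or sees a selected point. To see this, choose $y\in\{x\}\cup(Z_i\cap R(x))$ with $c(y)$ minimal. If $c(y)=\emptyset$, then $y$ is selected. Otherwise every point of $Z_i\cap R(y)$ is selected.

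It follows by induction that each point of $Z_i$ sees points of $Y_i$ in at least $i$ blocks, none of them its own. So $Z_{|\mathcal T|}=\emptyset$, and we take $Y=Y_{|\mathcal T|}$. ∎

**Theorem 18.** Let $L\supseteq{\bf K4}$ be a cofinal subframe logic, and let $\phi\in\mathcal L(W)$. Then the normal modal logic $L\oplus\phi$ has the finite model property. In particular, ${\bf K4}\oplus\phi$ is Kripke complete and decidable, and its $\mathcal L(W)$-fragment is ${\bf K4^W}+\phi+\mathrm{SP}$.

*Proof.* Let $\psi\in\mathcal L(\Box)$ be a non-theorem of $L\oplus\phi$. It fails in a model on a general frame validating $L\oplus\phi$. Let $m$ be as in Fact 6. Let $\mathcal T$ be the partition by truth values of the subformulas of $\psi$ and of $\Box^k\bot$ for $k\le m+1$.

Take $Y$ and $G$ from Lemma 17, and put $uR_Gv$ iff $u\subseteq\Diamond v$. This finite transitive frame is a bounded morphic image of the restriction to the cofinal set $Y$. Hence it validates $L$.

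Every block of $\mathcal T$ meets $Y$, and a point sees a block iff it sees a point of $Y$ in that block. So, under the induced valuation, the formulas defining $\mathcal T$ keep their truth values in $G$. In particular, $G$ refutes $\psi$.

Now fix any valuation on $G$. A point $x\notin Y$ sees some $y\in Y$ in its own block. Neither point satisfies $\Box^{m+1}\bot$, since otherwise the longest paths from $x$ and from $y$ would have the same finite length. So the member of $G$ containing $y$ begins a path of at least $m+1$ points. By Fact 6, $x$ sees a $\phi$-quiet member of $G$.

For $x\notin Y$, let $F(x)$ be the first quiet member of $G$ seen by $x$, in some fixed order. For $x\in Y$, let $F(x)$ be the member containing $x$. The fibres are admissible. Points outside $Y$ satisfy condition (ii) of Lemma 7. Points of $Y$ satisfy (i), by transitivity and item 1 of Lemma 17. Thus $G$ validates $\phi$.

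The last statement follows from finite axiomatizability and Thm. 13. ∎

### 2.4 Non-finite Axiomatizability

One might hope to replace SP, for each $\phi$, by finitely many further axioms. This is not possible.

**Theorem 19.** There is a $\phi\in\mathcal L(W)$ such that the logic of the transitive frames validating $\phi$ cannot be axiomatized over ${\bf K4^W}$ by axioms in finitely many variables, using MP, R1 and substitution. In particular, it is not of the form ${\bf K4^W}+\chi$.

*Proof.* Put
$$\mathrm{Sep}_k=\bigwedge_{i<j\le k}\neg(s_i\land s_j)\land\bigwedge_{i\le k}\neg\max s_i,$$
with indices starting at $1$. Let $\phi$ be the conjunction of
$$Wq\land\Diamond(Wp\land\Diamond\ell_0)\land\Diamond(Wp'\land\Diamond\ell_0)\to\Diamond(p\land p'\land\neg\ell_0),$$
$$\neg\big(Wq\land\Diamond(Wp\land\Diamond\ell_0\land\Box\mathrm{Sep}_3\land\Diamond s_1\land\Diamond s_2\land\Diamond s_3)\big).$$
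Call a point *marked* if it is irreflexive and sees a dead end. A transitive frame validates $\phi$ iff, for every irreflexive point and all its marked successors $x,x'$:

(a) $x$ and $x'$ have a common successor that is not a dead end;

(b) $R(x)$ does not include three disjoint nonempty self-seeing sets.

For $k\ge2$, let $\psi_k$ be the negation of
$$Wq\land\Box\mathrm{Sep}_k\land\Box\Big(\bigwedge_{i\le k}p_i\to\ell_0\Big)\land\bigwedge_{i\le k}\Diamond\Big(Wp_i\land\Diamond\ell_0\land\neg\Diamond\ell_1\land\Diamond s_i\land\bigwedge_{j\ne i}\neg\Diamond s_j\Big).$$

*Each $\psi_k$ belongs to the logic.* By Thm. 13, it suffices to consider finite frames. Suppose that $\psi_k$ fails, and let $x_1,\dots,x_k$ witness the last conjunction.

By finiteness and $\mathrm{Sep}_k$, the point $x_1$ sees a reflexive point $r_1$ satisfying $s_1$. No other $x_j$ sees $r_1$. Since $x_1$ satisfies $\neg\Diamond\ell_1$, its successors other than dead ends form a self-seeing set. So (a) implies that, for each $j\ne1$, the points $x_1$ and $x_j$ see a common reflexive point, which differs from $r_1$.

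By (b), $x_1$ sees at most two reflexive points. Hence one reflexive point is seen by all the $x_i$. It satisfies all the $p_i$ but not $\ell_0$, a contradiction.

*A $W$-frame $\mathcal F_k$ refuting $\psi_k$.* It has the following points:

- a dead end $z$, and points $r_1,\dots,r_k$, each seeing itself only;
- for $i\neq j$, a copy $L_{ij}$ of $\langle\mathbb N,>\rangle$, whose points also see $r_i$;
- for each $i$, a point $x_i$ seeing exactly $z$, $r_i$ and the points of the chains $L_{ij}$;
- an irreflexive root seeing all other points.

Put $L_j=\bigcup_{i\ne j}L_{ij}$. A set is admissible if its intersection with each $L_j$ is finite or cofinite in $L_j$. All antichains are finite, so the admissible sets are closed under $W$.

Make $q$ false only at the root. Interpret $s_i$ as $\{r_i\}$, and $p_i$ as $\{z,r_i\}\cup\bigcup_{j\ne i}L_j$. Then $\psi_k$ fails at the root.

*Theorems in few variables are valid on $\mathcal F_k$.* Let $\chi$ belong to the logic and have at most $n$ variables, where $2^n<k$. Fix an admissible valuation. On each $L_j$, all but finitely many points give the same values to these variables. These eventual values coincide for two indices $j\ne j'$.

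Add a point $\infty$ with those values. Let it see itself only, and let it be seen by the root and by all the $x_i$. Each $x_i$ sees one of the chains $L_{ij}$, $L_{ij'}$. By Fact 6, that chain contains a $\chi$-quiet point with the eventual values. This point agrees with $\infty$ on all subformulas of $\chi$. So adding $\infty$ changes no truth value of a subformula of $\chi$ at an old point.

The enlarged Kripke frame satisfies (a). It satisfies (b) because every nonempty self-seeing subset of $R(x_i)$ contains $r_i$ or $\infty$. Hence $\chi$ is true throughout it, and so throughout the original model.

Thus no set of theorems in $n$ variables derives $\psi_k$ when $k>2^n$. ∎

### 2.5 Undecidability

We now show that, without SP, finite extensions of ${\bf K4^W}$ can simulate arbitrary computations.

#### 2.5.1 Translating Clauses

Fix finitely many binary relation symbols. A *clause* is a first-order sentence of the form
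$$Q_1(u_1,v_1)\land\dots\land Q_n(u_n,v_n)\to H\qquad(n\geq0).$$
The head $H$ is $\bot$ or an atom $Q(u,v)$. The variables of the body are universally quantified. Every variable of the head occurs in the body, except possibly a distinguished variable $p$. This variable occurs in no body, and it is existentially quantified in the head.

A *database* is a finite set of atoms over individual constants. We identify individual variables and constants with propositional variables. All auxiliary variables below are distinct from them and from each other.

Number the relation symbols as $n_Q\in\{6,\dots,\kappa-1\}$. For $k\le\kappa$, put
$$\sigma_k=\neg d_{\kappa+1}\land\Diamond\ell_k\land\neg\Diamond\ell_{k+1}.$$
These formulas will distinguish sorts of points. They always occur in conjunction with a formula $W\chi$, so the convention of Sec. 2.1 applies. Put $\widehat\alpha=W\alpha\land\sigma_1$, and
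$$\begin{aligned}
Q[\alpha,\beta;\gamma,\delta]={}&W\gamma\land\sigma_{n_Q}\land\Diamond(W\delta\land\sigma_2\land\neg\Diamond\widehat\alpha)\land\Diamond(W\delta\land\sigma_3\land\Diamond\widehat\alpha)\\
&\land\Diamond(W\delta\land\sigma_4\land\neg\Diamond\widehat\beta)\land\Diamond(W\delta\land\sigma_5\land\Diamond\widehat\beta),\\[2pt]
\mathrm{St}(\pi,\eta)={}&Wq_0\land\Diamond(Wq_1\land\sigma_0\land\Diamond\neg\pi)\land\Diamond(W\pi\land\sigma_\kappa\land\eta).
\end{aligned}$$

**Definition 20.** The translation of a clause with head $Q(u,v)$ is
$$\mathrm{St}\Big(p,\ h\land\bigwedge_{i\le n}\Diamond Q_i[u_i,v_i;w_i,w_i']\Big)\to\mathrm{St}\big(C^3p,\ \Diamond h\land\Diamond Q[u,v;C^2p,Cp]\big). \tag{3}$$
If the head is $\bot$, the consequent is $\bot$. For a finite set $\Sigma$ of clauses, $\phi_\Sigma$ is the conjunction of their translations, and $\Lambda_\Sigma={\bf K4^W}+\phi_\Sigma$. For a database $D=\{Q_i(u_i,v_i)\mid i\le n\}$, put
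$$\iota_D=\mathrm{St}\Big(p,\bigwedge_{i\le n}\Diamond Q_i[u_i,v_i;w_i,w'_i]\Big).$$

Informally, a point satisfying $Wp\land\sigma_\kappa$ stores the atoms derived so far. Axiom (3) provides a further point that keeps these atoms and stores one more.

**Lemma 21.** If $\neg\iota_D\notin\Lambda_\Sigma$, then $\Sigma\cup D$ has a first-order model.

*Proof.* Let $\iota_D$ be true at a point $s$ of the canonical model for $\Lambda_\Sigma$.

A *stage* consists of a formula $\pi$ and a finite set $\Delta$ of expressions $Q[\alpha,\beta;\gamma,\delta]$, such that $\mathrm{St}(\pi,\eta_\Delta)$ is true at $s$. Here $\eta_\Delta$ is the conjunction of the formulas $\Diamond\zeta$ for $\zeta\in\Delta$. We view each such expression as recording the atom $Q(\alpha,\beta)$, in a structure whose elements are formulas. The formula $\iota_D$ gives an initial stage recording $D$.

Suppose that some assignment of formulas matches the body of a clause with atoms recorded in $\Delta$. In the translation of that clause, substitute the matching formulas for $u_i,v_i,w_i,w'_i$. Substitute $\pi$ for $p$, and $W\pi\land\eta_\Delta$ for $h$. The antecedent becomes true at $s$. So the head is not $\bot$, and the consequent is true at $s$.

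By transitivity, $\Diamond(W\pi\land\eta_\Delta)$ implies $\eta_\Delta$. We therefore obtain a new stage, with $C^3\pi$ in place of $\pi$. It records the old atoms and the required instance of the head. The existential witness, if one is needed, is $\pi$.

Each stage has finitely many matches. Repeat the step so that every match is eventually treated, as in the chase procedure [1]. The atoms recorded at all stages form a model of $\Sigma\cup D$. ∎

#### 2.5.2 A Frame for the Clauses

For the converse, fix a first-order model $\mathfrak B$ of $\Sigma$. We construct a $W$-frame validating $\phi_\Sigma$.

Start with a point $r$ that sees itself only. For a finite set $X$ of points already constructed, let $[X]$ be an irreflexive point that sees exactly the members of $X$ and their successors. Two such points are identified if they have the same successors, as with hereditarily finite sets. The *ladder* of $x$ is the infinite sequence $x,\ [\{x\}],\ [\{[\{x\}]\}],\dots$. We will use the following observation.

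(L) If $a$ is finite and $R(x)\subseteq a$, then the first point of the ladder of $x$ outside $a$ belongs to $Wa$.

Besides $r$, the frame has the following points.

- The points $z_0=[\emptyset]$ and $z_{k+1}=[\{z_k\}]$, for $k<\kappa$.
- *Addresses* $a_0,a_1,\dots$, forming the ladder of $[\{r,z_1\}]$.
- *Gauges* of sort $k\in\{2,3,4,5\}$ and *reading* $t\in\mathbb N$. These are the points on the ladder of $[\{r,z_k\}\cup\{a_i\mid i<t\}]$.
- *Records* of an atom $Q(i,j)$, where $i,j\in\mathbb N$. These are the points on the ladder of any $[\{z_{n_Q},c_2,c_3,c_4,c_5\}]$, where $c_k$ is a gauge of sort $k$ and the four readings are $i,\ i+1,\ j,\ j+1$.
- *Stores*, defined inductively. Let $X$ be a finite set of records and stores. Then $T=[X\cup\{r,z_\kappa\}]$ is a store provided that some map $g:\mathbb N\to\mathfrak B$ makes true the atoms of all records seen by $T$.
- A point $\infty$ seeing itself only, a point $y$ with $R(y)=\{z_0,\infty\}$, and an irreflexive root $\rho$ seeing all other points.

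The relation is transitive, and the ladder of a store consists of stores.

The admissible sets are the finite sets not containing $\infty$, and their complements. If $a$ is finite, only finitely many points have all their successors in $a$, by our identification. If $a$ is cofinite, then $Wa$ lies in its finite complement. In both cases $\infty\notin Wa$. So we have a $W$-frame, which we call $\mathcal F_{\mathfrak B}$.

For $k\le\kappa$, the formula $\ell_k$ is true exactly at $z_k$, and $\ell_{\kappa+1}$ is true nowhere. This is because every point other than the $z_k$ sees a reflexive point. Consequently:

- $\sigma_0$ defines $y$, and $\sigma_1$ defines the addresses;
- $\sigma_2,\dots,\sigma_5$ define the four sorts of gauges;
- $\sigma_{n_Q}$ defines the records for $Q$;
- $\sigma_\kappa$ defines the stores together with $\rho$.

The addresses are linearly ordered, and $W\alpha$ defines an antichain. So $\widehat\alpha$ is true at no more than one point. Also, all gauges of a given sort seen by a record have the same reading. A gauge with reading $i$ does not see $a_l$ iff $l\geq i$, and a gauge with reading $i+1$ sees $a_l$ iff $l\le i$. This gives the following two facts.

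(R1) If $Q[\alpha,\beta;\gamma,\delta]$ is true at $e$, then $e$ is a record of some $Q(i,j)$, where $\widehat\alpha$ is true at $a_i$ and $\widehat\beta$ at $a_j$.

(R2) Let $e$ be a record of $Q(i,j)$ built from $c_2,\dots,c_5$. Suppose that $\widehat\alpha$ is true at $a_i$, $\widehat\beta$ at $a_j$, $W\gamma$ at $e$, and $W\delta$ at each $c_k$. Then $Q[\alpha,\beta;\gamma,\delta]$ is true at $e$.

**Lemma 22.** $\mathcal F_{\mathfrak B}$ validates $\phi_\Sigma$.

*Proof.* Fix an admissible valuation, and identify formulas with their truth sets. Suppose that the antecedent of the translation of a clause is true at some point. That point sees $y$, so it is $\rho$. Let $T\in Wp$ be the store provided by the antecedent, and let $g$ witness that $T$ is a store.

We have $r,z_0,\dots,z_\kappa\in R(T)\subseteq p$. Since $y$ sees a point outside $p$, it follows that $\infty\notin p$. Hence $p,Cp,C^2p,C^3p$ are all finite and omit $\infty$. In particular, $y$ satisfies $\Diamond\neg C^3p$.

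By (R1), each variable $u$ of the body determines a unique address $a_{i(u)}$ satisfying $\widehat u$. The store $T$ sees this address, and sees a record of each atom $Q_k(i(u_k),i(v_k))$. So $u\mapsto g(i(u))$ satisfies the body in $\mathfrak B$. As $\mathfrak B\vDash\Sigma$, the head is an atom $Q(u,v)$.

If $p$ occurs in the head, let $i(p)$ be the least index with $a_{i(p)}\notin p$. Then $\widehat p$ is true at $a_{i(p)}$. This index occurs in no atom of a record seen by $T$, because the addresses occurring in such atoms belong to $R(T)\subseteq p$. We may therefore redefine $g(i(p))$ to be a witness for the existential quantifier.

In either case, $g$ now makes $Q(i(u),i(v))$ true, as well as the atoms of all records seen by $T$. Moreover, $Cp$ contains all addresses with index at most $i(u)$ or at most $i(v)$. We apply (L) three times.

1. There are gauges $c_2,\dots,c_5\in WCp$, of sorts $2,\dots,5$, with readings $i(u),\ i(u)+1,\ i(v),\ i(v)+1$.
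2. These gauges and their successors lie in $C^2p$. So the ladder of $[\{z_{n_Q},c_2,\dots,c_5\}]$ contains a record $e\in WC^2p$. By (R2), $e$ satisfies $Q[u,v;C^2p,Cp]$.
3. The point $[\{T,e,r,z_\kappa\}]$ is a store, as witnessed by $g$. All its successors lie in $C^3p$. So its ladder contains a store $T'\in WC^3p$.

The store $T'$ sees $e$. It also sees $T$, where $h$ is true. Thus the consequent of (3) is true at $\rho$. ∎

**Proposition 23.** $\neg\iota_D\in\Lambda_\Sigma$ iff $\Sigma\cup D$ has no first-order model.

*Proof.* One direction is Lemma 21. For the other, let $\mathfrak B\vDash\Sigma\cup D$. By Lemma 22, it suffices to satisfy $\iota_D$ in $\mathcal F_{\mathfrak B}$.

Assign distinct indices $i(u)$ to the constants, and make $u$ false exactly at $a_{i(u)}$. For the $k$-th atom of $D$, choose a record $e_k$ of $Q_k(i(u_k),i(v_k))$. Make $w_k$ false exactly at $e_k$. Make $w'_k$ false exactly at the four gauges from which $e_k$ is built; these do not see one another. By (R2), $e_k$ satisfies $Q_k[u_k,v_k;w_k,w'_k]$.

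The point $T=[\{e_1,\dots,e_n,r,z_\kappa\}]$ is a store, since $\mathfrak B\vDash D$. Interpret $p$ as $R(T)$. Make $q_0$ false exactly at $\rho$, and $q_1$ false exactly at $y$. This valuation is admissible, and it makes $\iota_D$ true at $\rho$. ∎

#### 2.5.3 Undecidable Logics and Undecidable Properties

We use two standard facts about two-counter machines [10]. First, there is a machine $\mathsf U$ for which halting from counter values $(n,0)$ is an undecidable property of $n$. Second, it is undecidable whether a given machine halts from $(0,0)$.

For a machine $\mathsf M$, take relation symbols $Z$ and $N$, and one symbol for each state. The set $\Sigma_{\mathsf M}$ contains
$$Z(u,u)\to N(u,p),\qquad N(u,v)\to N(v,p),\qquad Q_{\rm halt}(u,v)\to\bot,$$
and the following clauses for the instructions. An increment of the first counter, leading from state $Q$ to state $Q'$, gives
$$Q(u,v)\land N(u,u')\to Q'(u',v).$$
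A decrement leading from $Q$ to $Q'$, with a jump to $Q''$ if the counter is zero, gives
$$Q(u,v)\land N(u',u)\to Q'(u',v),\qquad Q(u,v)\land Z(u,u)\to Q''(u,v).$$
The second counter is treated symmetrically. Put
$$D_n=\{Z(c_0,c_0),\ Q_{\rm start}(c_n,c_0)\}\cup\{N(c_i,c_{i+1})\mid i<n\}.$$

Then $\Sigma_{\mathsf M}\cup D_n$ has a model iff $\mathsf M$ does not halt from $(n,0)$. If it does not halt, take $\mathbb N$ with zero, successor and the reachable configurations. Conversely, in any model, the constants extend to an infinite $N$-path $b_0,b_1,\dots$. By induction along the run, $Q(b_i,b_j)$ holds for every reachable configuration $(Q,i,j)$. So the halting state is not reached.

**Theorem 24.** There is a $\phi\in\mathcal L(W)$ such that ${\bf K4^W}+\phi$ is undecidable, and hence incomplete.

*Proof.* Take $\phi=\phi_{\Sigma_{\mathsf U}}$. By Prop. 23, $\neg\iota_{D_n}$ is a theorem iff $\mathsf U$ halts from $(n,0)$. Incompleteness follows from Cor. 14. ∎

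For this same $\phi$, both ${\bf K4^W}+\phi+\mathrm{SP}$ and ${\bf K4}\oplus\phi$ are decidable, by Thms. 13 and 18.

**Theorem 25.** For each of the following properties, no algorithm decides, given $\phi\in\mathcal L(W)$, whether ${\bf K4^W}+\phi$ has it: completeness, the finite model property, decidability, and closure under SP.

*Proof.* Given a machine $\mathsf M$, add to $\Sigma_{\mathsf M}$ the clauses
$$\top\to Z(p,p),\qquad Z(u,u)\to Q_{\rm start}(u,u).$$
The resulting set has a model iff $\mathsf M$ does not halt from $(0,0)$. Let $\Sigma$ be its union with a copy of $\Sigma_{\mathsf U}$ in disjoint relation symbols.

Suppose that $\mathsf M$ does not halt. Interpreting both sets of symbols on $\mathbb N$, we see that $\Sigma\cup D_n$, with $D_n$ in the symbols of $\mathsf U$, has a model iff $\mathsf U$ does not halt from $(n,0)$. So $\Lambda_\Sigma$ is undecidable. By Cor. 14, it has none of the four properties.

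Suppose that $\mathsf M$ halts. By Prop. 23 with $D=\emptyset$, the logic $\Lambda_\Sigma$ contains $\neg\mathrm{St}(p,\top)$. The antecedent of every translated clause implies $\mathrm{St}(p,\top)$. Hence
$$\Lambda_\Sigma={\bf K4^W}+\neg\mathrm{St}(p,\top).$$
This logic is consistent, as it is valid on a reflexive point. We show that its canonical frame validates it. It is then complete, and by Cor. 14 it has all four properties.

Suppose that some valuation on the canonical frame makes $\mathrm{St}(p,\top)$ true at $x$. Then $x$ is irreflexive and has irreflexive successors $y$ and $T$, satisfying $\sigma_0$ and $\sigma_\kappa$ respectively. Moreover, some $t\in R(y)$ is not in $R(T)$.

By Fact 4, there are formulas $W\xi_0\in x$, $W\xi_1\in y$ and $W\xi\in T$. Since $t\notin R(T)$, there is an $\alpha$ with $W(\alpha\land\xi)\in T$ and $\alpha\notin t$. The truth values of $\sigma_0$ and $\sigma_\kappa$ do not depend on the valuation. So substituting $\xi_0$, $\xi_1$, $\alpha\land\xi$ for $q_0$, $q_1$, $p$ gives an instance of $\mathrm{St}(p,\top)$ that is true at $x$ in the canonical model. This contradicts the axiom. ∎

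## 3 Radical Ignorance

The operator $I_R$ of radical ignorance [6], in the semantics of [5], is interdefinable with $W$:
$$\vDash I_R\phi\leftrightarrow(W\phi\vee W\neg\phi),\qquad\vDash W\phi\leftrightarrow(I_R\phi\land\neg\phi).$$
Let ${\bf K4^{RI}}$ be the minimal system ${\bf K^{RI}}$ of [5] together with the axiom RI-4 given there. It is sound and complete for transitive frames, since the transitivity argument in [5, Sec. 3.2] does not use seriality. Its only modal rule, RI-R, infers $I_R\phi\land\neg\phi\to I_R\psi\vee\psi$ from $\phi\to\psi$.

**Corollary 26.** Thms. 13, 19, 24 and 25 hold for the language of radical ignorance, with ${\bf K4^{RI}}$ in place of ${\bf K4^W}$ and with the translation of SP in place of SP.

*Proof.* The displayed equivalences give computable translations in both directions. They preserve truth, introduce no variables, and commute with substitution. By completeness of the two base systems, translating back and forth yields a provably equivalent formula. Up to provable equivalence, the translations exchange R1 and RI-R. They therefore match the extensions of the two base systems, preserving frames, decidability and the number of variables in axioms. ∎

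## 4 Conclusion and Discussions

Over transitive frames, every finitely definable class has a complete and decidable logic of false belief. Its axioms are those of ${\bf K4^W}$ together with the defining formulas, and one extra rule serves all classes. The reason is that a formula of false belief is quiet somewhere on every sufficiently long path, and quiet points can absorb whatever a finite selection leaves out.

The rule is needed because absorption must be carried out with admissible sets. Almost definability does not supply these sets, whereas $\Box$ and SP do. In their absence, finitely many axioms can simulate a counter machine, and it is undecidable whether the rule adds any theorems.

We leave three questions open. First, our simulation uses dead ends to distinguish sorts, so Thms. 24 and 25 say nothing about extensions of the serial logic ${\bf KD4^W}$. Second, we have not determined the complexity of the decision problem in Thm. 13. Third, our positive results use transitivity throughout, and it would be interesting to know which other frame conditions admit a single completing rule.
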